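# NONSTATIONARY TWO-STAGE MULTISPLITTINGS FOR SEMIDEFINITE SYSTEMS: THE COST OF VARYING THE NUMBER OF INNER ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage multisplittings with general weighting matrices are known to converge for consistent symmetric positive semidefinite systems when the outer splitting $A=M-N$ has $M$ positive definite and $N$ semidefinite, the inner splittings are $P$-regular, and each processor performs a fixed, sufficiently large number of inner iterations. It is determined here what is lost when these numbers vary. For matrices, convergence persists, but the iterates are no longer bounded independently of the reciprocal $\kappa$ of the smallest positive eigenvalue of $M^{-1}A$. Let the inner iterations contract by a fixed factor $q$, and let the norms of the weights add up to at most $\omega$, both in the $M$-norm. In the worst case, as $\kappa\to\infty$, $\log(\omega\log\log\kappa)/\log(1/q)+O(1)$ inner iterations are necessary and sufficient to keep the error below a large absolute constant times the initial error. In Hilbert space, where the stationary method still converges, no number of inner iterations is sufficient: switching between two consecutive numbers can make the iterates unbounded, even with one processor and inner Jacobi iterations.

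**Key words.** iterative methods, singular linear systems, positive semidefinite matrices, multisplitting, two-stage, nonstationary, lower bounds

**AMS subject classifications.** 65F10, 65J10

## 1. Introduction

In a multisplitting method [10], $p$ processors work with different splittings, and their results are combined by diagonal nonnegative weighting matrices $E_\ell$ with $\sum_\ell E_\ell=I$. For symmetric positive definite (s.p.d.) systems the classical theory requires scalar weights. Migallón, Penadés, and Szyld [8] showed that general weights are admissible if each processor iterates often enough. Their result for nonsingular systems lets the number of iterations change from step to step. Their result for semidefinite systems [8, Theorem 3.4] does not. In this note we determine how far that restriction can be removed.

Throughout, $Ax=b$ is consistent, $A=M-N$, $M$ is s.p.d., and $A$ and $N$ are symmetric positive semidefinite. The inner splittings $M=F_\ell-G_\ell$ are $P$-regular, i.e., $F_\ell^T+G_\ell$ is positive definite. Equivalently, $R_\ell=F_\ell^{-1}G_\ell$ satisfies $\|R_\ell\|_M<1$; see [8, Theorem 2.2]. We study the following method; cf. [2], [12].

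**ALGORITHM 1.1 (NONSTATIONARY TWO-STAGE MULTISPLITTING).** *Let $x_0$ and positive integers $s(\ell,k)$ be given. For $k=0,1,\dots$, processor $\ell$ sets $y_{\ell,0}=x_k$ and solves*

$$F_\ell y_{\ell,j}=G_\ell y_{\ell,j-1}+Nx_k+b,\qquad j=1,\dots,s(\ell,k).$$

*The new iterate is $x_{k+1}=\sum_{\ell=1}^pE_\ell\,y_{\ell,s(\ell,k)}$.*

If $x_\star$ is any solution, the errors $e_k=x_k-x_\star$ satisfy

$$e_{k+1}=e_k-(I-S_k)Be_k,\qquad B=M^{-1}A,\qquad S_k=\sum_{\ell=1}^pE_\ell R_\ell^{s(\ell,k)}.\tag{1.1}$$

In the $M$-inner product, $B$ is self-adjoint and $0\le B\le I$. We describe an instance by numbers $0<q<1$, $\omega\ge1$, $\kappa\ge1$, and an integer $\tilde s\ge1$ such that

$$\|R_\ell\|_M\le q,\qquad \sum_{\ell=1}^p\|E_\ell\|_M\le\omega,\qquad s(\ell,k)\ge\tilde s,\qquad \operatorname{spec}(B)\subset\{0\}\cup[1/\kappa,1].\tag{1.2}$$

We put $\theta=\omega q^{\tilde s}$, so that $\|S_k\|_M\le\theta$. If $\theta<1$ and $s(\ell,k)$ does not depend on $k$, then [8, Theorem 3.4] gives convergence to some solution. Since the solution need not be unique, one also wants to know how far the iterates and their limit can be from the solution nearest to $x_0$.

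Convergence of stationary iterations for semidefinite systems is well understood [4], [14], and nonstationary ones were studied by Cao [3]. One may also view (1.1) as a Richardson or gradient step with relative error $\theta$, as in [5], [13]. This view gives convergence and a bound of order $\sqrt\kappa$ on the amplification of the error, but it ignores the fact that all the $S_k$ come from the same splittings. We know of no earlier sharp bound for the amplification in Algorithm 1.1.

In section 2 we show that for $\theta<1$ the stationary method has an amplification independent of $\kappa$, and converges in Hilbert space as well. In section 3 we prove that, for small $\theta/(1-q)$, no nonstationary choice amplifies the error by more than a constant times

$$\kappa^{\exp(-c_1(1-q)/\theta)}.$$

In section 4 we construct, for every $\theta\le1/2$, examples using only $\tilde s$ and $\tilde s+1$ inner iterations in which the amplification is at least

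$$\tfrac12\,\kappa^{\exp(-C_2/(q\theta))}.$$

Here $c_1$ and $C_2$ are absolute constants. For fixed $q$ and large $\kappa$, the two bounds determine the required number of inner iterations up to an additive constant. The construction also shows that [8, Theorem 3.4] is false in Hilbert space without its stationarity assumption.

The logarithmic growth of triangular truncation [6] underlies both bounds. Oswald [11] used it to study SOR, and McIntosh [7] combined a related phenomenon with geometrically spaced eigenvalues in a counterexample on square roots of operators. Other borrowed ideas are credited where they are used.

## 2. Convergence with varying and with fixed numbers of inner iterations

In this section and the next, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $M$. The arguments remain valid for bounded operators on a real Hilbert space, with $M$ and $F_\ell$ boundedly invertible; there we allow $\kappa=\infty$. The letter $C$ denotes absolute constants, not always the same. We write

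$$g_k=Be_k,\qquad Y_k=\|e_k\|_A^2=\langle g_k,e_k\rangle .$$

The first result is the standard descent argument.

**LEMMA 2.1.** *Let (1.1) hold with $\|S_k\|\le\theta<1$. Then*

$$Y_k-Y_{k+1}\ge(1-\theta^2)\|g_k\|^2,\tag{2.1}$$

$$kY_k\le(1-\theta^2)^{-1}\max_{j\le k}\|e_j\|^2 .\tag{2.2}$$

*If $\kappa<\infty$, the iterates converge to a solution, and*

$$\sum_{j\ge k}\|e_{j+1}-e_j\|\le\frac{2\sqrt{\kappa Y_k}}{1-\theta}.\tag{2.3}$$

*Proof.* Let $d=(I-S_k)g_k$. Since $B\le I$,

$$Y_{k+1}\le Y_k-2\langle g_k,d\rangle+\|d\|^2=Y_k-\|g_k\|^2+\|S_kg_k\|^2,$$

which gives (2.1). For the rest we may assume that the $Y_j$ involved are positive. Let $W=\max_{j\le k}\|e_j\|$. Then $Y_j\le W\|g_j\|$ for $j\le k$, so (2.1) gives $1/Y_{j+1}\ge1/Y_j+(1-\theta^2)/W^2$. This proves (2.2). Finally, $Y_j\le\kappa\|g_j\|^2$ and (2.1) give

$$\sqrt{Y_j}-\sqrt{Y_{j+1}}\ge\frac{(1-\theta^2)\|g_j\|}{2\sqrt\kappa}\ge\frac{(1-\theta)\|e_{j+1}-e_j\|}{2\sqrt\kappa}.$$

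Thus (2.3) holds, $e_j$ converges, and $Be_j\to0$. □

Hence, for matrices, stationarity is not needed for convergence. What it provides is a bound free of $\kappa$. The proof uses Ritt's resolvent condition; see [9].

**THEOREM 2.2.** *Let $B$ be self-adjoint, $0\le B\le I$, $\|S\|\le\theta<1$, and $T=I-(I-S)B$. Then, for $k\ge1$,*

$$\|T^k\|\le\frac{C}{(1-\theta)^2},\qquad \|BT^k\|\le\frac{C}{(1-\theta)^3k},$$

*and $T^ke$ converges to an element of $\ker B$ for every $e$.*

*Proof.* Complexify the space and let $|z|>1$. Since $|z-1+\lambda|\ge\lambda$ on $[0,1]$, the operator $Q=B((z-1)I+B)^{-1}$ has norm at most one. From $zI-T=(I-SQ)((z-1)I+B)$ we obtain

$$\|B(zI-T)^{-1}\|\le\frac1{1-\theta},\qquad |z-1|\,\|(zI-T)^{-1}\|=\|I-(I-S)B(zI-T)^{-1}\|\le\frac2{1-\theta}.$$

On the circle $|z|=1+1/k$ we have $|z|^{k+2}\le4e$ and $\frac1{2\pi}\oint|z-1|^{-2}|dz|\le k$. The two bounds now follow from

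$$\binom{k+j}{j}T^k=\frac1{2\pi i}\oint z^{k+j}(zI-T)^{-j-1}\,dz,\qquad j=1,2.$$

The operator $T$ fixes $\ker B$, and $T^k(I-S)Bv=(I-S)BT^kv\to0$ for every $v$. The compression of $I-S$ to $\overline{\operatorname{ran}B}$ is invertible, so $\ker B+(I-S)\overline{\operatorname{ran}B}$ is the whole space. Convergence follows from the boundedness of the powers. □

## 3. An upper bound for nonstationary multisplittings

We measure the sequence $(g_k)$ in a norm that respects both multiplication by a fixed operator and restriction to a subset of the steps. These are the two operations from which $S_kg_k$ is built.

Fix integers $\tau\ge1$ and $m\ge2$, and let $K=2^m\tau$. For a real sequence $\chi=(\chi_t)_{0\le t<K}$, extended by zero, put

$$\|\chi\|_*^2=\sup_{n\ge\tau}\frac1n\sum_{t<n}\chi_t^2,\qquad \|\chi\|_\circ^2=\sum_t\frac{\chi_t^2}{t+\tau}.$$

Clearly $\|\chi\|_*\le\max_t|\chi_t|$. Splitting the second sum at $\tau,2\tau,4\tau,\dots$ shows that $\|\chi\|_\circ^2\le3m\|\chi\|_*^2$. For a sequence of vectors $f=(f_t)_{0\le t<K}$, put

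$$[f]=\sup_{\|\chi\|_*\le1}\Big\|\sum_t\chi_tf_t\Big\|,\qquad |f|^2=\sum_t(t+\tau)\|f_t\|^2 .$$

The next lemma adapts the binary decomposition of Rademacher and Menshov.

**LEMMA 3.1.** *Let $\psi:[0,1]\to\mathbb R^K$ be continuously differentiable. Suppose that $\|\psi(0)\|_*\le1$, and that $\|\int_0^1\varepsilon(\lambda)\psi'(\lambda)\,d\lambda\|_*\le1$ for every step function $\varepsilon$ with $|\varepsilon|\le1$. Then*

$$\Big\|\sum_t\psi_t(B)f_t\Big\|\le C(\log m)[f]+\frac{|f|}{\sqrt m}.$$

*Proof.* Let $\Delta_1,\Delta_2,\dots$ be increments of $\psi$ over finitely many nonoverlapping intervals. Then $\|\sum_r\pm\Delta_r\|_*\le1$ for all choices of signs. Averaging over the signs gives

$$\sum_r\|\Delta_r\|_\circ^2\le3m,\qquad \sum_r\Big\|\sum_t\Delta_{r,t}f_t\Big\|^2\le[f]^2.\tag{3.1}$$

Let $\mu_0=0$, and let $\mu_{r+1}$ be the first $\lambda>\mu_r$ with $\|\psi(\lambda)-\psi(\mu_r)\|_\circ=m^{-1/2}$, if there is one. By (3.1) the process stops at an index $\bar r\le3m^2$. Let $P_r$ be the spectral projection of $B$ for $[\mu_r,\mu_{r+1})$, the last interval being $[\mu_{\bar r},1]$. Put $v_r=\sum_t\psi_t(\mu_r)f_t$. By the spectral theorem and the Cauchy–Schwarz inequality,

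$$\Big\|\sum_t\psi_t(B)f_t-\sum_rP_rv_r\Big\|\le\frac{|f|}{\sqrt m}.$$

Write $r(i)=2^i\lfloor r/2^i\rfloor$. Then

$$v_r=v_0+\sum_{i\ge0}\big(v_{r(i)}-v_{r(i+1)}\big),\qquad \|v_0\|\le[f],$$

and only $O(\log m)$ values of $i$ contribute. Fix $i$ and group the indices $r$ according to $r(i)$. The sums of the $P_r$ over the groups are mutually orthogonal projections, and the nonzero differences correspond to nonoverlapping intervals. By (3.1), therefore, $\|\sum_rP_r(v_{r(i)}-v_{r(i+1)})\|\le[f]$. Summing over $i$ completes the proof. □

We apply this to the operator

$$(\mathcal Df)_t=\sum_{j<t}B(I-B)^{t-1-j}f_j .$$

The term subtracted in the following proof is a discrete analogue of the one in [1, Remark 1.7].

**LEMMA 3.2.** *For every vector $e$ and every sequence $f$,*

$$\big[(B(I-B)^te)_t\big]^2\le\|e\|^2+\tau\|e\|_A^2,\qquad [\mathcal Df]\le C\Big((\log m)[f]+\frac{|f|}{\sqrt m}\Big).$$

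*Proof.* Let $\|\chi\|_*\le1$. Put $h_\lambda(n)=\lambda(1-\lambda)^{n-1}$ for $n\ge1$ and $h_\lambda(n)=0$ otherwise. For $n\geq1$ these weights are nonincreasing, and their sum is at most one. We have $\sum_{t<n}\chi_t^2\le n+\tau$ and $\sum_{\tau\le t\le n}\chi_t^2\le2n$ for all $n\ge1$. The Cauchy–Schwarz inequality and summation by parts thus give

$$\Big|\sum_th_\lambda(t+1)\chi_t\Big|^2\le1+\lambda\tau,\qquad |c(\lambda)|^2\le2,\quad\text{where } c(\lambda)=\sum_{t\ge\tau}h_\lambda(t)\chi_t.$$

The first of these proves the first assertion. For the second assertion, write

$$\sum_t\chi_t(\mathcal Df)_t=c(B)\sum_j(I-B)^jf_j+\sum_j\psi_j(B)f_j,$$

where

$$\psi_j(\lambda)=\sum_th_\lambda(t-j)\chi_t-\sum_{t\ge\tau}h_\lambda(t+j)\chi_t .$$

The curve $((1-\lambda)^j)_j$ satisfies the hypotheses of Lemma 3.1, because its components are monotone with values in $[0,1]$. It remains to verify those hypotheses for $\psi/C$. Note that $\psi(0)=0$.

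Given $\varepsilon$, let $\varphi(n)=\int_0^1\varepsilon(\lambda)\,\partial_\lambda h_\lambda(n)\,d\lambda$. For $|z|<1$,

$$\sum_n\varphi(n)z^n=\int_0^1\frac{\varepsilon(\lambda)\,z(1-z)}{(1-(1-\lambda)z)^2}\,d\lambda .$$

The modulus of $1-(1-\lambda)z$ is at least $\lambda$ and at least $|1-z|-\lambda$, hence at least $(\lambda+|1-z|)/3$. The integral is therefore bounded by $9$, and so is the norm of convolution with $\varphi$ on $\ell^2(\mathbb Z)$. Also, for $n\geq1$, the function $h_\lambda(n)-h_\lambda(n+1)=\lambda^2(1-\lambda)^{n-1}$ is unimodal in $\lambda$ with maximum at most $4/n^2$. Hence $|\varphi(n)-\varphi(n+1)|\le8/n^2$.

Now fix $n\ge\tau$ and consider, for $0\le j<n$,

$$\int_0^1\varepsilon\,\psi_j'\,d\lambda=\sum_t\varphi(t-j)\chi_t-\sum_{t\ge\tau}\varphi(t+j)\chi_t .$$

The terms with $t<2n$ form a sequence in $j$ of Euclidean norm at most $18\sqrt{2n}$. For each $j$, the other terms contribute at most

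$$\sum_{t\ge2n}|\varphi(t-j)-\varphi(t+j)|\,|\chi_t|\le64\,n\sum_{t\ge2n}\frac{|\chi_t|}{t^2}\le128,$$

as one sees by splitting the sum at $2n,4n,8n,\dots$. Thus $\|\int_0^1\varepsilon\psi'\,d\lambda\|_*\le C$. □

**THEOREM 3.3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let (1.2) hold, suppose that $\sigma=\theta/(1-q)\le c_1$, and let $\gamma=\exp(-c_1/\sigma)$. Then, for every choice of $s(\ell,k)\ge\tilde s$ and every $k\ge1$, the errors in Algorithm 1.1 satisfy*

$$\|e_k\|_M\le C_1\min\{k,\kappa\}^{\gamma}\|e_0\|_M,\qquad \|e_k\|_A\le C_1k^{\gamma-1/2}\|e_0\|_M .$$

*Proof.* We may assume $\theta\le\sigma\le1/2$. Consider first $K=2^m\tau$ steps, and put

$$f_t=S_tg_t,\qquad \nu^2=\|e_0\|^2+\tau Y_0,\qquad W=\max_{t\le K}\|e_t\|.$$

Because the splittings and weights are fixed,

$$\sum_t\chi_tf_t=\sum_{\ell=1}^p\sum_{s\ge\tilde s}E_\ell R_\ell^s\sum_{t:\,s(\ell,t)=s}\chi_tg_t .$$

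Restricting $\chi$ to a subset does not increase $\|\chi\|_*$, and $\sum_\ell\sum_{s\ge\tilde s}\|E_\ell R_\ell^s\|\le\sigma$. Therefore

$$[f]\le\sigma[g],\qquad |f|\le\sigma|g|.\tag{3.2}$$

From $e_t=e_0-\sum_{j<t}(g_j-f_j)$ we get $W\le\nu+2[g]$. By (2.1) and (2.2), $(t+\tau)Y_t\le\nu^2+2W^2$ for $t\le K$. Using (2.1) again,

$$|g|^2\le2\sum_{t<K}(t+\tau)(Y_t-Y_{t+1})\le2\tau Y_0+2\sum_{0<t<K}Y_t\le Cm(\nu^2+W^2).$$

Since $e_{t+1}=(I-B)e_t+f_t$, we have $g_t=B(I-B)^te_0+(\mathcal Df)_t$. Lemma 3.2 and (3.2) now give

$$[g]\le\nu+C\sigma\big((\log m)[g]+\nu+W\big)\le C\nu+C\sigma(\log m)[g].$$

Hence there are absolute constants $c_0>0$ and $C_0>1$ such that $\sigma\log m\le c_0$ implies

$$W\le C_0\nu,\qquad \|e_K\|^2+KY_K\le C_0^2\nu^2.\tag{3.3}$$

Take $m=\lfloor e^{c_0/\sigma}\rfloor$, which is at least $2$ if $c_1$ is small. Apply (3.3) to consecutive groups of steps, with $\tau=2^{mi}$ in group $i=0,1,\dots$. Initially $\nu\le\sqrt2\|e_0\|$. An index $k\ge1$ in group $i$ satisfies $k\ge2^{mi}$, so

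$$\|e_k\|\le\sqrt2\,C_0^{i+1}\|e_0\|\le\sqrt2\,C_0\,k^{(\log_2C_0)/m}\|e_0\|.$$

If $c_1$ is small enough, then $(\log_2C_0)/m\le\gamma$ for all $\sigma\le c_1$. The bound on $\|e_k\|_A$ follows from (2.2). For $k>\kappa$, apply the two bounds just proved at step $\lceil\kappa\rceil$, and use (2.3) from there on. □

We remark that the sequence $s(\ell,k)$ need not be bounded, and that $p$ enters only through $\omega$. For fixed $q$ and $\omega$, the exponent $\gamma$ is doubly exponentially small in $\tilde s$. We show next that it cannot be replaced by zero, and that the double exponential is correct.

## 4. Two-stage multisplittings with two numbers of inner iterations

Unmarked norms are now Euclidean, and $w_0,w_1,\dots$ are the coordinate vectors. When the eigenvalues of $B$ are widely separated, the iteration removes the components of the error one at a time, as in forward substitution with a triangular matrix. Our first lemma gives a nearly orthogonal triangular matrix for which substitution becomes unstable if every other column is skipped.

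**LEMMA 4.1.** *Let $0<\beta\le1/2$. There are an even number $n$, $2\le n\le e^{C/\beta}$, and a unit lower triangular matrix $L_0$, indexed by $0,\dots,n$, with $\|L_0L_0^T-I\|\le\beta/2$ and the following property. Start from $u=w_0$ and, for $j=0,\dots,n-1$, make the replacement*

$$u\leftarrow u-u_jL_0w_j\quad(j\text{ even}),\qquad u\leftarrow u-u_jw_j\quad(j\text{ odd}).\tag{4.1}$$

*The result is $aw_n$ with $|a|\ge4$.*

*Proof.* Let $\alpha=\beta/5$ and $\exp(\alpha\arctan z)=\sum_{j\ge0}l_jz^j$. Take for $L_0$ the lower triangular Toeplitz matrix with entries $l_{i-j}$, with $n$ to be chosen. Since $|\operatorname{Re}\arctan z|<\pi/4$ in the unit disc, both $L_0$ and $L_0^{-1}$ have norm at most $e^{\alpha\pi/4}$. Thus $\|L_0L_0^T-I\|\le e^{\alpha\pi/2}-1\le\beta/2$.

For even $j\le n$, let $a_j$ be the value of $u_j$ after steps $0,\dots,j-1$. Then $a_0=1$, and $a_j=-\sum_{i<j,\ i\text{ even}}l_{j-i}a_i$ for $j>0$. So the $a_j$ are the Taylor coefficients of $1/\cosh(\alpha\arctan z)$. Putting $z=iy$, we see that, up to sign, they are the coefficients of $\sec(\alpha\operatorname{artanh}y)$.

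By the product formula for the cosine, $\sec x$ dominates $(1-4x^2/\pi^2)^{-1}$ coefficientwise. Therefore, for each $m\ge1$, the series $\sec(\alpha\operatorname{artanh}y)$ dominates coefficientwise the even polynomial

$$\bigg(\frac{2\alpha}{\pi}\sum_{d=1}^m\frac{y^{2d-1}}{2d-1}\bigg)^{2m}.$$

Take $m=\lceil e^{2\pi/\alpha}\rceil$. At $y=1$ the expression in parentheses is at least $(\alpha/\pi)\log m\ge2$. The polynomial has no constant term and has degree less than $4m^2$. Hence $|a_n|\ge4^m/(4m^2)\ge4$ for some even $n$ with $2\le n<4m^2$. □

The second lemma shows that a run of stationary steps carries out one such replacement, up to a small error.

**LEMMA 4.2.** *Let $\|S\|\le1/2$, and let $D$ be diagonal with entries in $[0,1]$. Suppose that the entries with indices $0,\dots,j$ are at least $\lambda>0$ and the others at most $\lambda'$. Let $\Psi$ be the projection onto the vectors that vanish in coordinates $0,\dots,j$, along $(I-S)\operatorname{span}\{w_0,\dots,w_j\}$. Then $\|\Psi\|\le4$ and*

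$$\|(I-(I-S)D)^k-\Psi\|\le C\Big(\frac1{k\lambda}+k\lambda'\Big),\qquad k\ge1.$$

*Proof.* Let $P$ be the orthogonal projection onto $\operatorname{span}\{w_0,\dots,w_j\}$. Then $\Psi=I-(I-S)P(P(I-S)P)^{-1}P$, with the inverse taken on the range of $P$. This gives $\|\Psi\|\le4$.

Put $T=I-(I-S)D$ and $\tilde T=I-(I-S)DP$. Since $\Psi\tilde T=\Psi$, we have $\tilde T^k-\Psi=(I-\Psi)P\tilde T^k$. By Theorem 2.2, $\|P\tilde T^k\|\le\|DP\tilde T^k\|/\lambda\le C/(k\lambda)$. By the same theorem and $\|T-\tilde T\|\le3\lambda'/2$,

$$\|T^k-\tilde T^k\|\le\sum_{i<k}\|T^{k-1-i}\|\,\|T-\tilde T\|\,\|\tilde T^i\|\le Ck\lambda'.\qquad\square$$

**THEOREM 4.3.** *There is an absolute constant $C_2$ with the following property. Let $q$, $\omega$, and $\tilde s$ satisfy $\theta=\omega q^{\tilde s}\le1/2$, and let $\gamma'=\exp(-C_2/(q\theta))$.*

(a) *For every finite $\kappa\ge1$ there is an instance of Algorithm 1.1 satisfying (1.2), with $b=0$, $x_0\ne0$, and matrices of order at most $4(1+\log\kappa)$, such that*

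$$\Big\|\lim_{k\to\infty}x_k\Big\|_M\ge\tfrac12\kappa^{\gamma'}\|x_0\|_M .$$

(b) *There is an instance with bounded operators on $\ell^2$, satisfying (1.2) with $\kappa=\infty$, with $b=0$ and $x_0\ne0$, such that $\|x_k\|_M\ge k^{\gamma'}\|x_0\|_M$ for infinitely many $k$.*

*In both cases the $F_\ell$ are s.p.d., and $s(\ell,k)=s(k)\in\{\tilde s,\tilde s+1\}$. If $\omega\ge2$, then $p=2$, $E_1=\operatorname{diag}(I,0)$, and $E_2=\operatorname{diag}(0,I)$. If $\omega<2$, then $p=1$ and*

$$M=\begin{bmatrix}I&-qI\\-qI&I\end{bmatrix},\qquad F_1=I,$$

*so that the inner iteration is the point Jacobi method.*

*Proof.* If $\omega<2$, put $\zeta=1$. Otherwise put $t=(\omega^2/4-1)^{1/2}$ and $\zeta=(1+t)/2$. In both cases $\omega/4\le\zeta\le\omega$. Let $s_o$ and $s_e$ be the odd and the even member of $\{\tilde s,\tilde s+1\}$, and put

$$\beta=\zeta q^{s_o},\qquad \mu=\zeta q^{s_e}.$$

Then $q\theta/4\le\beta\le1/2$ and $\mu\le1/2$. Take $n$, $L_0$, and $a$ from Lemma 4.1. We first construct a recursion that grows, and then realize it by splittings.

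*The recursion.* Let $1/\delta\ge2$ be an integer, to be chosen depending only on $n$. In case (a), let

$$J=\Big\lfloor\frac{\log\kappa}{2n\log(1/\delta)}\Big\rfloor,$$

and let $X$ have coordinates $0,\dots,Jn$. In case (b), let $J=\infty$ and $X=\ell^2$. Let $D$ be diagonal with entries $\delta^{2j}$ for $j<Jn$ and, in case (a), last entry $0$. In case (a) its nonzero entries lie in $[1/\kappa,1]$.

Define a unit lower triangular matrix $L$ on $X$ as follows. For $0\le i<J$ and $0\le j<n$, column $in+j$ is $L_0w_j$, placed in rows $in,\dots,(i+1)n$. In case (a) the last column is $w_{Jn}$. Let $\Gamma=LL^T$. Then $\Gamma-I$ is the sum of copies of $L_0L_0^T-I$ on the index sets $\{in,\dots,(i+1)n\}$. The sets with even $i$ are disjoint, and so are those with odd $i$. Hence $\|\Gamma-I\|\le\beta$.

Starting from $w_0$, we iterate

$$u\leftarrow u-(I-S)Du\tag{4.2}$$

in phases $j=0,1,\dots$, with $j<Jn$. Phase $j$ consists of $\delta^{-2j-1}$ steps, with $S=I-\Gamma$ if $j$ is even and $S=\mu I$ if $j$ is odd. In case (a), all later steps use $S=\mu I$.

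By Lemma 4.2, the map of phase $j$ is within $C\delta$ of a projection $\Psi_j$ of norm at most $4$. For odd $j$, $\Psi_j$ sets coordinates $0,\dots,j$ to zero. For even $j$, its kernel is $\Gamma\operatorname{span}\{w_0,\dots,w_j\}$, which is the span of columns $0,\dots,j$ of $L$. Thus, on vectors vanishing in the coordinates below $j$, $\Psi_j$ acts as in (4.1), with $L$ in place of $L_0$. It follows that $\Pi_i=\Psi_{(i+1)n-1}\cdots\Psi_{in}$ satisfies

$$\Pi_iw_{in}=aw_{(i+1)n},\qquad \|\Pi_i\|\le4^n .$$

Moreover, for every $v$, the vector $\Pi_iv$ vanishes in the coordinates below $(i+1)n$ and agrees with $v$ in those above $(i+1)n$. This is because the kernels of the factors are supported in coordinates $0,\dots,(i+1)n$.

Let $\rho=4^{-n}$. If $C\delta\le1$, the true map of these $n$ phases differs from $\Pi_i$ by at most $Cn5^n\delta$. Choose $\delta$ so that this is at most $\rho/2$, with $\log(1/\delta)\le Cn$.

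Suppose that, before phase $in$, the vector is $\xi w_{in}+v$ with $\|v\|\le\rho|\xi|$. After $n$ phases it is $\xi'w_{(i+1)n}+v'$, where $\xi'=a\xi+(\Pi_iv)_{(i+1)n}$ and

$$|\xi'|\ge4|\xi|-|\xi|=3|\xi|,\qquad \|v'\|\le\rho|\xi|+\tfrac12\rho(1+\rho)|\xi|\le\rho|\xi'| .$$

By induction, after $in$ phases, coordinate $in$ has modulus at least $(1-\rho)3^i\ge2^i$ for $1\le i\le J$. These phases take at most $\delta^{-2in}$ steps. For a suitable absolute constant $C_2$,

$$\frac{\log2}{2n\log(1/\delta)}\ge\frac1{Cn^2}\ge\gamma' .$$

In case (b) we therefore have $\|u\|\ge k^{\gamma'}$ at infinitely many steps $k$. In case (a), the later steps do not change coordinate $Jn$, so its final modulus is at least $2^J\ge\frac12\kappa^{\gamma'}$. This also holds if $J=0$.

*The splittings.* The matrix $H=(I-\Gamma)/\beta$ is a symmetric contraction. With $\Theta=\frac12\arcsin H$, define on $X\oplus X$

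$$U_0=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad O=\begin{bmatrix}\cos\Theta&\sin\Theta\\-\sin\Theta&\cos\Theta\end{bmatrix},\qquad U=OU_0O^T .$$

Then $U$ is symmetric, $U^2=I$, and the leading block of $U$ is $\sin2\Theta=H$.

If $\omega<2$, take $p=1$, $E_1=I$, and

$$\hat B=\operatorname{diag}(D,0),\qquad \hat R_1=qU,\qquad Z=O(I-qU_0)^{1/2}.$$

If $\omega\ge2$, work on two copies of $X\oplus X$, with $E_1=\operatorname{diag}(I,0)$, $E_2=\operatorname{diag}(0,I)$, and

$$\hat B=\operatorname{diag}(D,0,0,0),\qquad \hat R_1=\frac q2\begin{bmatrix}U&U\\U&U\end{bmatrix},\qquad \hat R_2=0,\qquad Z=\begin{bmatrix}I&-tI\\0&I\end{bmatrix}.$$

In both cases set

$$M=Z^TZ,\qquad A=Z^T\hat BZ,\qquad F_\ell=Z^T(I-\hat R_\ell)^{-1}Z .$$

Then $A$ and $M-A$ are positive semidefinite, $F_\ell$ is s.p.d., and $\|x\|_M=\|Zx\|$. Furthermore, $ZBZ^{-1}=\hat B$ and $ZR_\ell Z^{-1}=\hat R_\ell$. In particular $\|R_\ell\|_M\le q$, and the inner splittings are $P$-regular. For $\omega<2$ we obtain $M=I-qU_0$ and $F_1=I$, as stated. For $\omega\ge2$,

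$$ZE_1Z^{-1}=\begin{bmatrix}I&tI\\0&0\end{bmatrix},\qquad ZE_2Z^{-1}=\begin{bmatrix}0&-tI\\0&I\end{bmatrix},$$

and each of these has norm $(1+t^2)^{1/2}=\omega/2$. Thus (1.2) holds.

In both cases the leading $X$-block of $ZS_kZ^{-1}$ is $\zeta q^{s(k)}$ times the leading block of $U^{s(k)}$. This is $\beta H=I-\Gamma$ for $s(k)=s_o$, and $\mu I$ for $s(k)=s_e$. Since $\hat B$ vanishes outside the first copy of $X$, the first component $u$ of $Zx_k$ obeys (4.2). Take $Zx_0=(w_0,0,\dots)$, and choose $s(k)$ according to the phases. Then $\|x_0\|_M=1$ and $\|x_k\|_M\ge\|u\|$. In case (a) the limit exists by Lemma 2.1, and the order is at most $4(Jn+1)\le4(1+\log\kappa)$. This proves both assertions. □

We emphasize that in (b) each of the two stationary methods, with $\tilde s$ or with $\tilde s+1$ inner iterations, converges for every initial vector, by Theorem 2.2. The unbounded sequence switches between them only $O(\log k)$ times in its first $k$ steps.

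The same example limits the rate in the $A$-seminorm. By (2.1), $\|e_j-e_k\|_M\le C\sqrt k\,\|e_k\|_A$ for $k\le j\le2k$. If $\|e_k\|_A$ were $O(k^{\gamma''-1/2})$ for some $0<\gamma''<\gamma'$, then $\|e_k\|_M$ would be $O(k^{\gamma''})$, contradicting (b). So for fixed $q$ and small $\theta$, the optimal $\gamma$ in either bound of Theorem 3.3 satisfies $\log(1/\gamma)\asymp1/\theta$.

Combining the two theorems gives the number of inner iterations.

**COROLLARY 4.4.** *For every $0<q<1$ there are numbers $d$ and $\kappa_0$, depending only on $q$, with the following property. Let $\omega\ge1$, $\kappa_0\le\kappa<\infty$, and*

$$s^*=\frac{\log(\omega\log\log\kappa)}{\log(1/q)} .$$

(a) *If $\tilde s\ge s^*+d$, every instance satisfying (1.2) has $\|e_k\|_M\le3C_1\|e_0\|_M$ for all $k$.*

(b) *If $1\le\tilde s\le s^*-d$, some instance satisfying (1.2), with $e_0\neq 0$ and only two consecutive numbers of inner iterations, has*

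$$\Big\|\lim_{k\to\infty}e_k\Big\|_M\ge\tfrac12\exp\big(\sqrt{\log\kappa}\,\big)\|e_0\|_M .$$

*Proof.* Note that $\theta=q^{\tilde s-s^*}/\log\log\kappa$. Choose $d$ so that $q^d\le c_1(1-q)$ and $q^{1-d}\ge2C_2$. Choose $\kappa_0$ so that $\log\log\kappa_0\ge2q^{-d-1}$.

In (a), $\sigma\le c_1/\log\log\kappa$, so $\gamma\le1/\log\kappa$ and $\kappa^\gamma<3$. Theorem 3.3 gives the bound.

In (b), we may increase $\tilde s$ to $\lfloor s^*-d\rfloor$. Then $q^{-d}/\log\log\kappa\le\theta\le1/2$, so $\gamma'\ge(\log\kappa)^{-1/2}$. Theorem 4.3(a) applies, with $x_\star=0$. □

For the stationary method, by contrast, $\tilde s\ge\log(2\omega)/\log(1/q)$ gives an absolute bound for every $\kappa$. For fixed $q$, the worst-case cost of letting the numbers vary is thus $\log\log\log\kappa/\log(1/q)+O(1)$ additional inner iterations.

We have not determined the best constants in $\gamma$ and $\gamma'$, or their exact dependence on $q$. For $c_1(1-q)<\theta<1$, our only upper bound is the one of order $\sqrt\kappa$ from (2.3). Finally, the examples need very large $\kappa$ and specially chosen matrices $A$, and we make no claim that the growth occurs for standard discretizations.

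## REFERENCES

[1] P. AUSCHER AND A. AXELSSON, *Remarks on maximal regularity*, preprint, arXiv:0912.4482, 2009.

[2] R. BRU, V. MIGALLÓN, J. PENADÉS, AND D. B. SZYLD, *Parallel, synchronous and asynchronous two-stage multisplitting methods*, Electron. Trans. Numer. Anal., 3 (1995), pp. 24–38.

[3] Z.-H. CAO, *On the convergence of nonstationary iterative methods for symmetric positive (semi)definite systems*, Appl. Numer. Math., 37 (2001), pp. 319–330.

[4] A. FROMMER, R. NABBEN, AND D. B. SZYLD, *Convergence of stationary iterative methods for Hermitian semidefinite linear systems and applications to Schwarz methods*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 925–938.

[5] G. H. GOLUB AND M. L. OVERTON, *The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems*, Numer. Math., 53 (1988), pp. 571–593.

[6] S. KWAPIEŃ AND A. PEŁCZYŃSKI, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34 (1970), pp. 43–68.

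[7] A. MCINTOSH, *On the comparability of $A^{1/2}$ and $A^{*1/2}$*, Proc. Amer. Math. Soc., 32 (1972), pp. 430–434.

[8] V. MIGALLÓN, J. PENADÉS, AND D. B. SZYLD, *Nonstationary multisplittings with general weighting matrices*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1089–1094.

[9] B. NAGY AND J. ZEMÁNEK, *A resolvent condition implying power boundedness*, Studia Math., 134 (1999), pp. 143–151.

[10] D. P. O'LEARY AND R. E. WHITE, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Algebraic Discrete Methods, 6 (1985), pp. 630–640.

[11] P. OSWALD, *On the convergence rate of SOR: A worst case estimate*, Computing, 52 (1994), pp. 245–255.

[12] D. B. SZYLD AND M. T. JONES, *Two-stage and multisplitting methods for the parallel solution of linear systems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 671–679.

[13] P. VERNIMMEN AND F. GLINEUR, *Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions*, preprint, arXiv:2506.17145, 2025.

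[14] J. WU, Y.-J. LEE, J. XU, AND L. ZIKATANOV, *Convergence analysis on iterative methods for semidefinite systems*, J. Comput. Math., 26 (2008), pp. 797–815.
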